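# A near-resonant circuit for auditory streaming switches between percepts without noise or adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Listeners who hear alternating tones A and B switch spontaneously between one integrated rhythm and a segregated rhythm that follows one tone. Ferrario and Rankin showed that two units coupled by fast excitation and slow delayed inhibition can encode these percepts, and left the switching to a further competition stage. We prove that the circuit can switch by itself when its fast time constant $\tau$ is small, its cross input is subthreshold and its intrinsic period is close to the stimulus period. There are three results, each under its own explicit parameter inequalities. If the gaps between tones are shorter than the delay, a circuit started at rest alternates forever between segregation and integration. If the gaps are longer, every schedule of integration and segregation is realized by some solution, subject only to an upper bound on the segregated epochs. In a third regime, with long gaps and a detuning window of width $O(\tau)$, typical solutions from an open set of initial conditions switch chaotically between the A and B streams. Their dominance durations are of order $1/\tau$. After the first, each agrees with the corresponding term of an explicit independent, identically distributed sequence with probability $1-O(\tau)$.

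## 1 Introduction

A constant but ambiguous stimulus does not produce a constant percept. The interpretation changes every few seconds, at irregular times, although the neurons involved work on much shorter timescales. A model of perception has to explain both the slowness and the irregularity.

### 1.1 Auditory streaming and perceptual switching

The tone sequence ABAB… can be heard as a single stream (integration), or with A-A- or -B-B in the foreground (segregation) [1]. Experiments with interleaved tones show that the percepts alternate, and that successive dominance durations are nearly uncorrelated [2].

Ferrario and Rankin [3] proposed a minimal cortical circuit for this stimulus. They classified its stimulus-locked states in a slow-fast limit and linked them to percepts. They named two things that their account did not explain: how perception switches while the stimulus is fixed, and which stream is followed during segregation. For both they suggested a downstream competition network. Their sequel [4] studies further locked states, including cascades of cycle-skipping solutions. Here we ask whether the original four equations can produce the switches.

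### 1.2 Existing models of perceptual switching

Most models obtain alternations from slow adaptation, added noise, or both [5, 6]. Deterministic alternatives include spiking networks [7, 8], chaotic discrete-time networks [9] and quasi-periodically forced heteroclinic networks [10]. In those studies the duration statistics are obtained numerically. We know of no earlier proof that a deterministic streaming model produces asymptotically independent durations.

### 1.3 Theoretical framework

Our starting point is a case that [3] sets aside. Its Supplementary Material finds three degenerate states whose onset time shifts slightly in every period, and discards them because they are not periodic for $\tau>0$. We follow such a drift until the response reaches the end of a tone. What happens there is governed, in two of our regimes, by the separatrix of the fast subsystem described in [3].

Several ingredients are classical. Slow drift near entrainment is known as phase walk-through [11], and laminar motion followed by reinjection is the mechanism of intermittency [12]. Steep branches of return maps generate horseshoes in forced relaxation oscillators [13]. Our probabilistic argument adapts the growth lemma for curves used in the theory of billiards [14]. The contribution here is to derive these structures from the streaming circuit, with error estimates at positive $\tau$.

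### 1.4 Outline

Sections 2 and 3 present the model and the mechanism. All results assume small $\tau$, a subthreshold cross input and a small detuning $\varepsilon$ between the intrinsic and stimulus periods.

- Section 4 treats short gaps. Under conditions (4), the circuit alternates regularly between segregation and integration, with durations of order $1/\varepsilon$ (Theorem 1).
- Sections 5 and 6 treat long gaps. Under (H0) and (H1), every schedule whose segregated epochs are shorter than a constant times $1/\varepsilon$ occurs (Theorem 4). These solutions are not claimed to be attracting.
- Section 7 assumes (H0), (H2) and a detuning window of width $O(\tau)$. It proves that typical solutions from an open set switch between the two segregated percepts at asymptotically independent intervals (Theorem 5).

Two technical lemmas are proved in the Supplementary Material. No result relies on simulation.

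## 2 The mathematical model

The circuit of [3] is

$$
\begin{aligned}
\tau\dot u_A&=-u_A+H\big(au_B-bs_B(t-D)+i_A(t)\big),\\
\tau\dot u_B&=-u_B+H\big(au_A-bs_A(t-D)+i_B(t)\big),\\
\dot s_j&=H(u_j)(1-s_j)/\tau-s_j/\tau_i,\qquad j=A,B.
\end{aligned}\tag{1}
$$

The firing rates $u_j$ and synaptic variables $s_j$ lie in $[0,1]$. The gain $H(x)$ equals 1 for $x\ge\theta$ and 0 otherwise, where $0<\theta<1$. A unit is ON if $u_j\ge\theta$. It is *driven* if the gain in its rate equation is 1, and *undriven* if that gain is 0.

### 2.1 Model inputs

We write $T$ and $L$ for the repetition time and tone duration ($TR$ and $TD$ in [3]). Tone $k$ occupies $[kT,kT+L]$ and is followed by a gap of length $G=T-L>0$. Even tones are A tones and odd tones are B tones, so the stimulus period is $2T$.

During a tone the preferred unit, called $P$, receives input $c$. The other unit, called $F$, receives the cross input $d$. Both inputs vanish in the gaps.

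**Remark 2.1 (Constraining model parameters).** Throughout we assume

$$0\le d<\theta<\min(a,c),\qquad a-b<\theta,\qquad 0<D<T.\tag{2}$$

These include conditions $(U_1)$ and $(U_2)$ of [3]. Our regimes also have $c-b<\theta$, so inhibition can mask a preferred tone. The derivation of the van Noorden boundaries in [3] assumes the opposite inequality.

### 2.2 Percepts

**Definition 2.1 (Hit and missed tones).** A unit responds to tone $k$ if it turns ON during $[kT,(k+1)T)$. The tone is *hit* if both units respond and *missed* if neither does. A run of hit tones is *integration*. A run in which hit and missed tones alternate is *segregation*, of type A-A- or -B-B.

This is the threshold-crossing readout of [3]. Our segregated patterns are those of its states $SB$ and $SD$, in which both units follow the same stream.

## 3 A motivating example

For $x>\theta$ define

$$\lambda_x=(x-\theta)/b,\qquad T_x=\tau_i\log(1/\lambda_x).$$

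A total excitation $x$ overcomes inhibition up to level $\lambda_x$, and saturated inhibition needs time $T_x$ to decay to this level.

Suppose that both units turn ON at time $t_0$. Their inhibition arrives at $t_0+D$ and ends the burst. It stays saturated until $t_0+2D$, and a tone can start a new burst $T_c$ later. We therefore define the *detuning*

$$\varepsilon=2D+T_c-2T.\tag{3}$$

When $\varepsilon$ is small, a burst starts in every other tone and its latency changes by about $\varepsilon$ per period. The latency is a slow variable, although it appears in none of the equations.

For example, take $T=0.1$, $L=0.09$, $D=0.04$ and $\tau_i=0.2$, in seconds. Take $\theta=0.5$, $a=1.45$, $b=2$, $d=0.4$ and $c=\theta+be^{-0.605}\approx1.592$. Then $\varepsilon=1$ ms. For small $\tau$, Theorem 1 gives segregated epochs of about 12 s and integrated epochs of about 6 s.

## 4 Short gaps: spontaneous alternation

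Put $\Delta=T_a-T_c$ and $\Gamma=T_c-T_{a+d}$. In this section we assume

$$
\begin{gathered}
a<c<a+d<b+\theta,\qquad G<D<T/2,\qquad \Delta<D-G,\\
0<3\varepsilon<\min(G,\;L-D,\;\Gamma).
\end{gathered}\tag{4}
$$

Then $\Delta>0$, $0<\Gamma<T_c$ and $T_c>D$. A *bridge* is a run of periods in each of which one uninterrupted burst covers the end of a tone and the start of the next. We assign it no percept.

**Theorem 1 (Spontaneous alternation).** *Assume (2) and (4), and let $\tau$ be sufficiently small. Every solution with $s_A,s_B\le\lambda_c/2$ on $[-D,0]$ repeats forever the cycle*

$$\text{A-A-}\ \to\ \text{bridge}\ \to\ \text{integration}\ \to\ \text{-B-B}\ \to\ \text{bridge}\ \to\ \text{integration}.$$

*Measured in stimulus periods, the segregated, bridge and integrated phases last*

$$\frac{T-D}{\varepsilon},\qquad \frac{D-G-\Delta}{\varepsilon},\qquad \frac{\Delta}{\varepsilon}.$$

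*The errors in these counts, and the number of unclassified tones between phases, are bounded by an absolute constant. The result also holds for Filippov solutions, and for any gain with values in $[0,1]$ that agrees with $H$ outside $(\theta-\tau,\theta+\tau)$.*

The bridge takes an arbitrarily small share of the time if $\Delta$ is close to $D-G$.

### 4.1 Fast dynamics

Let $\alpha=\sqrt\tau$. The circuit is QUIET if $u_A,u_B\le\tau$. It is SATURATED if $u_A,u_B\ge1-\tau$ and $s_A,s_B\ge1-2\tau/\tau_i$. Define

$$R_j(t)=t+D+\tau_i\log\frac{s_j(t)}{\lambda_c},\qquad m_j(t)=t-R_j(t-D).$$

Then $bs_j(t-D)=(c-\theta)e^{-m_j(t)/\tau_i}$. The values $m_j=-\Gamma,\,0,\,\Delta$ correspond to the inhibition levels $\lambda_{a+d},\,\lambda_c,\,\lambda_a$.

Each $R_j$ is nondecreasing, and is constant while the circuit is QUIET. Moreover,

$$R_j(t)\le t+D+T_c,\quad\text{with equality up to }3\tau\text{ when SATURATED}.\tag{5}$$

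**Lemma 2 (Fast transitions).** *The following hold for small $\tau$.*

1. *A QUIET circuit stays QUIET in a gap, and in a tone as long as $m_F\le-\alpha$.*
2. *If $m_F\ge\alpha$ and $m_P\ge\alpha-\Gamma$ on an interval $[t_1,t_2]$ inside a tone, the circuit is SATURATED on $[t_1+\alpha,t_2]$.*
3. *A SATURATED circuit stays SATURATED as long as $m_A,m_B\ge\Delta+\alpha$.*
4. *The circuit is QUIET at the end of any interval of length $\alpha$ on which $m_A,m_B\le-\Gamma-\alpha$. Inside a gap, $m_A,m_B\le\Delta-\alpha$ suffices.*

*Proof.* A margin $\alpha$ in $m_j$ gives a margin of order $\sqrt\tau$ in the input, which dominates all $O(\tau)$ terms. A unit undriven for time $\alpha/3$ has $u_j\le\tau$. A unit driven for that time satisfies both saturation inequalities.

In 1, the input to $F$ is at most $a\tau+d$. The input to $P$ is at most $a\tau+c-(c-\theta)e^{\alpha/\tau_i}$ in a tone and $a\tau$ in a gap. Both units are therefore undriven.

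In 2, $P$ is driven throughout. After time $\alpha/3$ the input to $F$ is at least $a(1-\tau)+d-(a+d-\theta)e^{-\alpha/\tau_i}$, so $F$ is driven too.

In 3, both inputs are at least $a(1-\tau)-(a-\theta)e^{-\alpha/\tau_i}$.

In 4, the interval meets at most one tone, whose unit $F$ is undriven throughout. Once $u_F\le\tau$, unit $P$ is undriven as well. In the gap case both inputs are at most $a-(a-\theta)e^{\alpha/\tau_i}$. ∎

### 4.2 Proof of Theorem 1

Call $t_0=kT+x$, with $0\le x\le L+\alpha$, a *launch* in tone $k$ if the following hold. The circuit is QUIET on $[t_0-D-\alpha,\,t_0-\alpha]$, the constant values $R_j$ on that interval satisfy $t_0=\max(kT,R_F)$, and either

- (I) $|R_j-t_0|\le5\alpha$ for both $j$, or
- (II) $x\le2\varepsilon$ and $R_P\le t_0+2\varepsilon$.

At a launch, $m_j(t)=t-R_j$ on $[t_0-\alpha,\,t_0+D-\alpha]$. We show that each launch leads to another.

**Case $x\le L-4\alpha$.** By Lemma 2(2) the circuit is SATURATED at $t_0+2\alpha$. It is also SATURATED at $t_0+D-\alpha$, for one of three reasons.

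- If that time lies in tone $k$, Lemma 2(2) applies. This covers all launches of type (II).
- Otherwise, if $x\le L-\Delta-6\alpha$, Lemma 2(3) applies from the end of the tone.
- In the remaining case $x+D-\alpha>T+\alpha$, because $\Delta<D-G$. Lemma 2(2) then applies in tone $k+1$.

By (5), these two saturation times give

$$
\begin{aligned}
m_j(t)&\le t-t_0-D-T_c &&\text{for } t\ge t_0+D+2\alpha,\\
m_j(t)&\le t-t_0-2T-\varepsilon+2\alpha &&\text{for } t\ge t_0+2D.
\end{aligned}\tag{6}
$$

Since $\Gamma<T_c$, Lemma 2(4) makes the circuit QUIET at $t_0+D+3\alpha$. Since $T_c>D$, Lemma 2(1) keeps it QUIET at least until $t_0+2T+\varepsilon-3\alpha$. By (5), the new constant values satisfy

$$-2\alpha\le R_j'-(t_0+2T+\varepsilon)\le3\alpha .$$

If $R_F'\le(k+2)T+L+\alpha$, then $R_F'$ is a launch of type (I) in tone $k+2$, with

$$x'=x+\varepsilon+O(\alpha).\tag{7}$$

Otherwise the circuit stays QUIET until $(k+3)T$. Because $\varepsilon<G$, that time is a launch of type (II).

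**Case $x>L-4\alpha$.** The response to tone $k$ may now be incomplete. Since $D>G$, Lemma 2(2) still gives saturation on $[(k+1)T+\alpha,\,t_0+D-\alpha]$. Hence the second bound in (6) holds, and the first holds with $(k+1)T$ in place of $t_0$.

It follows that the circuit is QUIET from $(k+1)T+D+3\alpha$, and that

$$(k+2)T+L+\alpha<R_j'\le(k+3)T+\varepsilon+3\alpha .$$

Thus tone $k+2$ is missed, and tone $k+3$ has a launch of type (II).

**The resulting pattern.** The initial condition gives $m_j\ge\alpha$ on $[0,D]$, so the argument of the first case applies with $t_0=0$. From then on $x$ climbs from $[0,2\varepsilon]$ to $L$ according to (7). It then returns to $[0,2\varepsilon]$ in a tone of the opposite parity. Three ranges of $x$ occur.

- For $x<T-D-3\alpha$, tone $k$ is hit and the circuit is QUIET on $[(k+1)T,(k+2)T]$. This is segregation.
- For $T-D+\alpha<x\le L-\Delta-6\alpha$, the circuit stays SATURATED across the gap. This is the bridge.
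- For $L-\Delta+7\alpha<x\le L-4\alpha$, tone $k$ is hit and Lemma 2(4) makes the circuit QUIET in the gap. It saturates again in tone $k+1$. This is integration.

Dividing the lengths of these ranges by $\varepsilon+O(\alpha)$ gives the stated durations. ∎

## 5 Long gaps: FULL and ABORTED bursts

From now on the gain is the Heaviside function, and

$$L+D<T,\qquad \theta<c/a<1.\tag{8}$$

The first inequality is the timing condition of [3]. Both $D\le L$ and $D>L$ are allowed. Since $a>c$, mutual excitation can sustain a burst after the tone ends, provided the tone lasted long enough to ignite it.

**Definition 5.1 (Release).** A *release* is a time $t_0$ in a tone $k$ at which the total input to $P$ equals $\theta$, both units have been OFF on $[t_0-D,t_0]$, and $u_A,u_B\le\tau^2$. Its coordinates are

$$\ell=\frac{kT+L-t_0}{\tau},\qquad z=s_P(t_0-D),\qquad v=\big(z,\ u_P(t_0)/\tau^2,\ u_F(t_0)/\tau^2\big).$$

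Thus $\ell$ is the remaining tone time in fast units, and $z$ is the inhibition felt by $F$. Since $s_F(t_0-D)=\lambda_c+au_F(t_0)/b$, the pair $(\ell,v)$ specifies an initial condition for (1).

Put $\rho=e^{-D/\tau_i}$ and

$$\mu(z)=\frac{\theta+bz-d}{a},\qquad \nu(z)=\frac{\theta+bz}{a},\qquad Q(z)=(1-\rho z)(1-\mu(z)).$$

Define two thresholds $\ell_\pm(z)$ by

$$e^{\ell_+}-1=\frac{\nu}{(1-\mu)(1-c/a)},\qquad e^{\ell_-}-1=\max\Big\{\frac{\theta}{1-\theta},\ \frac{\nu}{1-\nu},\ \frac{\nu}{(1-\mu)(1-\theta)}\Big\}.$$

Between them, both units turn ON but the burst fails to ignite. The inhibition left by such a burst is described by

$$\Sigma(s,w)=1-\frac{\theta(1-\rho s)}{(1-\theta)(w-1)},\qquad \sigma_P=\Sigma(z,e^\ell),\qquad \sigma_F=\Sigma(\lambda_c,X),$$

where $X=(e^\ell-1)(1-\mu)/\nu$. Finally set

$$Y(\ell,z)=T-D-\tau_i\log\frac{\sigma_P}{\lambda_c},\qquad \kappa(z)=\log\frac{1-\rho z}{\theta(1-\theta)(1-\lambda_a)}-1.$$

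We have $\partial_\ell Y<0$, and $Y=0$ when $\sigma_P$ equals $\sigma^\circ=\lambda_ce^{(T-D)/\tau_i}$. For $\ell_-<\ell<\ell_+$ we have $1/(1-\theta)<X<1/(1-c/a)$, and hence

$$\rho\lambda_c<\sigma_F<\Sigma\big(\lambda_c,e^{\ell_-(\lambda_c)}\big).\tag{9}$$

Let $Z=[z_-,\lambda_c]$, where $z_-=\rho\lambda_c^2/\sigma^\circ$. We fix *reference values* of all parameters except $\tau$. They satisfy (2), (8), $\varepsilon=0$ and

$$1-\lambda_a<Q(z)<1-\rho\lambda_c\quad\text{for } z\in Z.\tag{H0}$$

This condition fixes the order of events at the end of a burst. All estimates below are uniform for parameters near the reference values and $z$ near $Z$. A quantity is *negligible* if it is $O(\tau^n)$ for every $n$.

**Lemma 3 (Burst maps).** *Fix $\delta>0$. For small $\tau$ there are functions $\ell_c(v)=\ell_+(z)+O(\tau)$ and $r_2(v)>\ell_c(v)$, bounded in $C^2$, with the following properties for a release in tone $k$.*

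1. *(FULL burst.) Let $\tau\ell\le\min(D,L)-\delta$. Suppose that $\ell>r_2(v)$, or that $\ell>\ell_c(v)$ and $z$ is close to $\lambda_c$. Then tone $k$ is hit and tone $k+1$ is missed. The next release is in tone $k+2$, with*
$$\ell'=\ell-\varepsilon/\tau-\kappa(z)+O(\tau),\qquad v'=(\lambda_c,0,0)+O(\tau),$$
*provided $0<\tau\ell'<L$.*

2. *(ABORTED burst.) Let $\ell_-(z)+\delta\le\ell<\ell_c(v)$ and $Y(\ell,z)\le L$. Then tone $k$ is hit. The next release is in tone $k+1$, with*
$$\tau\ell'=Y(\ell,z)+O(\tau),\qquad v'=(\lambda_c\sigma_F/\sigma_P,0,0)+O(\tau),$$
*provided $0<\tau\ell'<L$.*

*The solution is unique up to that release. Both maps are defined and continuous whether or not the proviso holds. The error bounds include two derivatives in $(\ell,v)$. In 1, derivatives of the errors that involve $\ell$ are negligible, and derivatives may jump across $\ell=r_2(v)$.*

The proof is in Supplementary Material 9.1. A FULL burst translates $\ell$. An ABORTED burst stretches it by a factor of order $1/\tau$ and changes the parity of the tone.

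## 6 Arbitrary schedules of integration and segregation

Let $\ell^\circ(z)$ solve $Y(\ell,z)=0$, and suppose that the reference parameters satisfy

$$\ell_-(z)<\ell^\circ(z)<\ell_+(z)\quad\text{for } z\in Z.\tag{H1}$$

One ABORTED burst can then lead to another, which gives a response to every tone.

**Theorem 4 (Arbitrary schedules).** *Let the reference parameters satisfy (H0) and (H1). There is $y_0>0$ such that the following holds for all nearby parameters with $\varepsilon>0$, and all $\tau$ sufficiently small depending on $\varepsilon$.*

*Let $g_1,g_2,\ldots\in\{1,2\}$ be any sequence with at most $y_0/\varepsilon$ consecutive 2s. Then some solution of (1) hits the tones $0,\ g_1,\ g_1+g_2,\ldots$ and misses all others.*

Runs of 1s are integration and runs of 2s are segregation. Their lengths can therefore be prescribed freely, subject only to the bound on the runs of 2s.

*Proof.* Put $Z^+=[z_-,\lambda_c+\delta]$ and consider the strip

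$$S=\{(\ell,v): z\in Z^+,\ |\ell-\ell^\circ(z)|\le\delta\}.$$

On $\ell=\ell^\circ(z)$ we have $\sigma_P=\sigma^\circ$. By (9) and (H1), the value $\lambda_c\sigma_F/\sigma_P$ there lies in the interior of $Z$. Hence, for small $\delta$ and $\tau$, Lemma 3(2) applies on $S$ and gives $z'\in Z$.

The function $Y$ has opposite signs on the two sides of $S$. Choose $y_0$ with $4y_0<\min(D,L)$ and $|Y|\ge4y_0$ on both sides.

Let $h=-\log(1-\theta)$, so that $h\le\ell_-$. An *arc of reach $y$* is a continuous path of releases with $z\in Z^+$, along which $\ell$ stays in $[h,y/\tau]$ and takes both end values. We use two facts.

(a) An arc of reach at least $y_0$ contains a subarc that crosses $S$. On it, $\tau\ell'$ runs from below 0 to above $3y_0$. So a smaller subarc is mapped by an ABORTED burst onto an arc of reach $3y_0$.

(b) An arc of reach $y\in[y_0+2\varepsilon,\,3y_0]$ contains a subarc on which $\tau\ell$ ranges over $[\varepsilon/2,y]$. Lemma 3(1) applies there, and $\tau\ell'=\tau\ell-\varepsilon+O(\tau)$. So a smaller subarc is mapped by a FULL burst onto an arc of reach $y-2\varepsilon$.

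Start with an arc of reach $3y_0$ in tone 0. Apply (a) when $g_n=1$ and (b) when $g_n=2$. The restriction on consecutive 2s keeps the reach at least $y_0$. This gives nested nonempty compact subarcs of the initial arc, and any point in their intersection has the required responses. ∎

## 7 Statistics of the dominance durations

Write $\ell_*=\ell_+(\lambda_c)$ and $Y(\ell)=Y(\ell,\lambda_c)$. In place of (H1), suppose that the reference parameters satisfy

$$0<Y(\ell_*)<\min(D,L).\tag{H2}$$

By (8), $\ell_-(\lambda_c)<\ell_*$. We can therefore fix $\gamma_0>0$ with

$$\ell_*-\gamma_0>\ell_-(\lambda_c),\qquad Y(\ell_*-\gamma_0)<\min(D,L).$$

Fix also $\gamma_1\in(0,\gamma_0)$. The drift per period, in fast units, is

$$\gamma=\varepsilon/\tau+\kappa(\lambda_c).$$

We start the system at $t=-D$, which lies in a gap. Fix a compact interval $J\subset(0,\min(D,L))$ of positive length. At the starting time we require

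$$u_A,u_B<\min(\theta,\theta/a),\qquad s_B=\lambda_ce^{(L-y)/\tau_i},\qquad s_A=ze^{(L-y)/\tau_i},\tag{10}$$

with $y\in J$ and $z\in Z$. The earlier history is arbitrary, so these initial conditions contain an open set.

**Theorem 5 (Renewal law).** *Let the reference parameters satisfy (H0) and (H2). There is $C$ such that the following holds for all nearby parameters and all sufficiently small $\tau$ with $\gamma\in[\gamma_1,\gamma_0]$. Fix all initial data in (10) except $y$.*

1. *For all $y$ outside a countable set, the solution alternates forever between A-A- and -B-B. The $k$th epoch consists of $N_k$ FULL bursts and one ABORTED burst. It lasts $(2N_k+1)T$, where $1/(C\tau)\le N_k\le C/\tau$.*

2. *Let $p_k$ be the value of $\ell$ at the $k$th ABORTED burst. Outside a countable set, $|dp_k/dy|\ge(C\tau)^{-k}$.*

3. *Let $y$ be uniform on $J$. On an extension of the probability space there are independent variables $U_2,U_3,\ldots$, uniform on $(\ell_*-\gamma,\ell_*)$, such that*
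$$\mathbb P\Big(N_k\ne\Big\lfloor\frac{Y(U_k)}{\gamma\tau}\Big\rfloor\Big)\le C\tau\qquad\text{for every }k\ge2.$$

The error in 3 does not grow with $k$. The variable $Y(U_k)$, which approximates $\gamma\tau N_k$, has density

$$\frac{K\sigma}{\gamma\tau_i(1-\sigma)(1-\sigma+K)},\qquad \sigma=\sigma^\circ e^{-\xi/\tau_i},\qquad K=\frac{\theta(1-\rho\lambda_c)}{1-\theta},$$

at points $\xi$ between $Y(\ell_*)$ and $Y(\ell_*-\gamma)$.

### 7.1 The return map

Put $v^\circ=(\lambda_c,0,0)$. An *exit curve* is a family $(\ell,v)=(p,V(p))$, $p\in W$, of releases that lead to ABORTED bursts. Its *base* $W$ is an interval contained in the $C_0\tau$-neighbourhood of $[\ell_*-\gamma,\ell_*]$. The function $V$ is continuous and piecewise $C^2$, with $\|V-v^\circ\|_{C^2}\le C_0\tau$ on each piece.

Follow a point of the curve through its ABORTED burst and then through $j$ FULL bursts. Call the resulting release $(\ell_j,v_j)$. Let $N(p)$ be the first $j$ with $\ell_j\le\ell_c(v_j)$.

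**Lemma 6 (Return map).** *For a suitable $C_0$ and small $\tau$, every exit curve has the following properties.*

1. *For $0\le j\le N$, we have $\ell_j=Y(p)/\tau-j\gamma+O(1)$, with two derivatives on each smooth piece. In particular, $N=Y(p)/(\gamma\tau)+O(1)$.*
2. *Apart from finitely many points, $W$ splits into at most $C(1+|W|/\tau)$ intervals, called cells, one for each value of $N$. Each cell maps monotonically onto an exit curve and acquires at most $C$ new corners.*
3. *All but at most two cells are complete. This means that the base of the image has endpoints $\ell_*-\gamma+O(\tau)$ and $\ell_*+O(\tau)$.*

*The same holds for the initial family (10), with $p=y$, $W=J$ and $Y(p)$ replaced by $p$.*

The proof is in Supplementary Material 9.2.

### 7.2 Proof of Theorem 5

Statements 1 and 2 follow by iterating Lemma 6, because $Y$ and $|Y'|$ are bounded above and away from zero. We prove 3 in three steps.

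**Short curves are rare.** Partition $J$ by cutting at all cell boundaries and corners created during the first $k$ epochs. Call this partition $\mathcal P_k$. Each of its intervals maps onto a smooth exit curve, with base $W_k$. Let $f_k$ be the conditional density of $p_k$ on that base. At the start, $W_0=J$ and $f_0$ is constant.

The next density is proportional to $f_k/|\ell_N'|$. Its logarithmic derivative in the new variable is

$$\frac{(\log f_k)'-\ell_N''/\ell_N'}{\ell_N'}.$$

By Lemma 6(1) and induction, $|(\log f_k)'|\le C\tau$ for all $k$. In particular $f_k\le C/|W_k|$.

A piece with new base $W_{k+1}$ therefore has conditional probability at most $C\tau|W_{k+1}|/|W_k|$. There are at most $C(1+|W_k|/\tau)$ pieces. Thus $M_k=\mathbb E\,|W_k|^{-1}$ satisfies

$$M_{k+1}\le C\tau M_k+C .$$

For small $\tau$, the sequence $M_k$ is bounded uniformly in $k$ and $\tau$. Each curve has at most two incomplete cells. So the probability of lying in an incomplete cell in epoch $k$ is at most $C\tau M_{k-1}=O(\tau)$.

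**A complete cell forgets the past.** Let $\mathcal G_k$ be the $\sigma$-field generated by $\mathcal P_{k-1}$ and $N_k$. These fields increase with $k$, and their atoms are cells.

A complete cell has length $O(\tau)$ in the variable $p_{k-1}$, where $p_0=y$. On it, both $f_{k-1}$ and $|\ell_N'|$ are constant up to a factor $1+O(\tau)$, even across corners. Conditionally on this cell, the law of $p_k$ is therefore within $O(\tau)$ in total variation of the uniform law on $(\ell_*-\gamma,\ell_*)$.

Now apply Lemma 6 to the image of this cell. Its complete cell with $N=n$ lies within $O(\tau)$ of $q_n=Y^{-1}(n\gamma\tau)$ and has length

$$\frac{\gamma\tau}{|Y'(q_n)|}\,\big(1+O(\tau)\big).$$

The interval $\{p:\lfloor Y(p)/(\gamma\tau)\rfloor=n\}$ satisfies the same length estimate. This comparison covers all but $O(1)$ of the values of $n$ that occur, and each exception has mass $O(\tau)$.

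Let $\pi$ be the law of $\lfloor Y(U)/(\gamma\tau)\rfloor$ for uniform $U$. Summing over $n$ and adding the incomplete cells gives

$$\mathbb E\,\big\|\mathbb P(N_{k+1}\in\cdot\mid\mathcal G_k)-\pi\big\|_{TV}\le C\tau,\qquad k\ge1.\tag{11}$$

**Coupling.** At each step, use a fresh independent random variable to couple $N_{k+1}$ maximally, given $\mathcal G_k$, to a variable $\tilde N_{k+1}$ of law $\pi$. Conditionally on $\mathcal G_k$ and all earlier auxiliary variables, $\tilde N_{k+1}$ has law $\pi$. The variables $\tilde N_k$ are therefore independent, and (11) bounds $\mathbb P(N_k\neq\tilde N_k)$.

Finally, draw each $U_k$ uniformly from the points of $(\ell_*-\gamma,\ell_*)$ at which $\lfloor Y/(\gamma\tau)\rfloor=\tilde N_k$. ∎

**Remark 7.1 (The hypotheses can be met).** Take

$$\tau_i=0.2,\quad D=0.02,\quad L=0.03,\quad T=D+\tau_i\log2,\quad \theta=0.9,\quad b=0.24,\quad c=0.96 .$$

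The presentation rate is about 6.3 Hz. We have $\varepsilon=0$, $\lambda_c=1/4$, $\sigma^\circ=1/2$ and $z_-=\rho/8$. The functions $Q$ and $\ell^\circ$ decrease with $z$, while $\ell_\pm$ are nondecreasing. It is therefore enough to check the endpoints of $Z$.

- Let $(a,d)=(1.04,\,0.62)$. Then $Q\in[0.52,0.64]$, while $1-\lambda_a<0.42$ and $1-\rho\lambda_c>0.77$. At $z=\lambda_c$ we have $e^{\ell_-}\approx14.71<e^{\ell^\circ}\approx14.93$. At $z=z_-$ we have $e^{\ell^\circ}\approx17.16<e^{\ell_+}\approx17.45$. So (H0) and (H1) hold.
- Let $(a,d)=(1.05,\,0.72)$. Then $Q\in[0.59,0.73]$, $1-\lambda_a=0.375$ and $Y(\ell_*)\approx0.0015$. So (H0) and (H2) hold, and we may take $\gamma_0=0.07$.

Both choices satisfy (2) and (8).

## 8 Discussion

The circuit of [3] was designed to form percepts. Near resonance it can also switch between them and select the foreground stream, which are the two tasks that [3] left to a later stage.

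### 8.1 Models of neural competition

In competition models, adaptation usually supplies the slow timescale and noise supplies the variability [5, 6]. Here the slow variable is the response latency, which the inhibitory loop carries from one period to the next. The variability comes from ABORTED bursts. A timing difference of order $\tau$ changes the inhibition they leave by order one, and so changes the next epoch by order $1/\tau$ periods.

### 8.2 Predictions

In the regimes of Theorems 1 and 5, latency increases almost linearly within an epoch and drops when the foreground stream changes. In Theorem 5, the first latency of an epoch predicts its duration, whereas the previous duration has almost no predictive value. In Theorem 1, durations are inversely proportional to the detuning, so they depend sharply on the presentation rate.

### 8.3 Conclusion

These results show what the circuit is capable of. They do not show that listeners use this mechanism. They require near-resonance, and we give no numerical bound on how small $\tau$ must be. They do not reproduce the broad bistable region of the van Noorden diagram. The law in Theorem 5 has bounded support, unlike the gamma and log-normal laws usually fitted to data.

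We also have not found one regime in which typical solutions alternate between *integration and segregation* with asymptotically independent random durations. Theorem 1 gives robust but regular alternation. Theorem 4 gives arbitrary alternation for special initial conditions. Theorem 5 gives random alternation between the two segregated percepts. Whether the circuit can combine these properties remains open.

## 9 Supplementary Material

### 9.1 Proof of the burst maps (Lemma 3)

Put $r=(t-t_0)/\tau$ and $\eta=\tau/\tau_i$. Between switching events, every variable is an explicit exponential in $r$. While its unit is OFF, $s_j$ decays at rate $\eta$. While it is ON, $s_j$ relaxes to $\bar s=1/(1+\eta)$ at rate $1+\eta$.

The equations for the event times are smooth in $\eta$, $z$ and the initial rates, which are $O(\tau^2)$. We compute their roots at $\eta=0$ with zero initial rates. All these roots are simple. The implicit function theorem then gives the true event times with errors $O(\tau)$ in $C^2$. Every switch is a transversal crossing or is imposed by the stimulus, and the two drives never cross threshold together. This gives uniqueness.

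**Onset.** For $0\le r\le D/\tau$, the inhibitions felt by $P$ and $F$ are $(\lambda_c+au_F(t_0)/b)e^{-\eta r}$ and $ze^{-\eta r}$. Since $u_F(t_0)\le\tau^2\ll\eta$, the input to $P$ increases through $\theta$ at $r=0$. It stays above $\theta$ until the tone ends.

To leading order $u_P=1-e^{-r}$, so $P$ turns ON at $h=-\log(1-\theta)$. Unit $F$ becomes driven when $u_P=\mu$, at $r_0=-\log(1-\mu)$. In all cases of the lemma $u_P(\ell)>\nu\ge\mu$. Thus $F$ is driven before the tone ends and remains driven just afterwards.

In the gap, $F$ is driven when $u_P\ge\nu$, and $P$ is driven when $u_F\ge c/a$. If its drive is not interrupted, $u_F$ reaches $c/a$ at the time $r_2$ given by

$$e^{r_2}=\frac1{(1-\mu)(1-c/a)}.$$

If $\ell\ge r_2$, both units stay driven. If $\ell<r_2$, then $u_P=(e^\ell-1)e^{-r}$ after the tone. This would reach $\nu$ at the time $r_1>\ell$ given by

$$e^{r_1}=(e^\ell-1)/\nu .$$

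The exact equation $r_1=r_2$ defines $\ell_c(v)$. Its leading-order solution is $\ell_+(z)$, and $\partial_\ell r_1>0$.

**ABORTED burst.** If $\ell<\ell_c$, then $F$ loses its drive at $r_1<r_2$. Both rates now decay at rate 1. The thresholds they would have to reach stay above $\theta/a$ and move at rate $O(\eta)$. Neither unit is therefore driven again in the gap.

A unit driven from rest for a time $q>h$ is ON for a time $\log\big[(e^q-1)(1-\theta)/\theta\big]$. The driven times are $\ell$ for $P$ and $r_1-r_0=\log X$ for $F$. Both exceed $h$, because $\ell>\ell_-$. So tone $k$ is hit, and the synaptic variables rise from $\rho z$ and $\rho\lambda_c$ to $\sigma_P$ and $\sigma_F$. All this is complete by time $kT+L+O(\tau)$.

Since $G>D$, the new inhibition is felt before tone $k+1$ begins. By then the rates are negligible. The former unit $P$ cannot start a burst in that tone, because $d<\theta$. The former unit $F$ is released when $s_P(t-D)$ reaches $\lambda_c$, up to a negligible term. This happens at

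$$t_0'=kT+L+D+\tau_i\log(\sigma_P/\lambda_c)+O(\tau).$$

The ratio $s_F/s_P$ is constant during the decay. This proves statement 2.

**FULL burst.** If $\ell>\ell_c$, both units are driven from $r_2$ onwards. When $\ell<r_2$, the rate $u_P$ dips on $[\ell,r_2]$ but stays above $\nu+O(\tau)$. In this case $z$ is close to $\lambda_c$, so $\nu>\theta$ by (8). The dip therefore does not affect the rise of $s_P$. The units turn ON at $h$ and $r_0+h$, and stay ON until their inhibition arrives.

Now measure fast time from $t_0+D$. This time lies in the gap, a fixed distance from both ends. Both rates equal 1 up to terms $O(e^{-D/\tau})$. These terms carry the only dependence on $\ell$, through the factor $(e^{r_2}-e^\ell)_+$.

Unit $F$ loses its drive when the inhibition $1-(1-\rho z)e^{h-r}$ reaches $\lambda_a$. This occurs at

$$r_F=h+\log\frac{1-\rho z}{1-\lambda_a}.$$

The first inequality in (H0) says that $r_F>r_0+h$, so the inhibition on $P$ has already begun to rise. The second says that it is still below $\lambda_a$ at $r_F$. After $r_F$, the input to $P$ is

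$$ae^{r_F-r}-b+b(1-\rho\lambda_c)e^{r_0+h-r}.$$

It decreases through $\theta$ at a simple root $r_P>r_F$. Both units then remain undriven. Unit $j$ turns OFF at $r_j+\log(1/\theta)$, with $s_j=\bar s$ up to a negligible term.

The delayed inhibitions stay near 1 until $t_0+2D+O(\tau)$, and reach $\lambda_c$ only at $t_0+2T+\varepsilon+O(\tau)$. Together with $d<\theta$, this shows that tone $k+1$ is missed. Up to a negligible term, the next release is at

$$t_0'=t_0+2D+T_c+\tau\big(r_F+\log(1/\theta)\big)+\tau_i\log\bar s .$$

Since $\tau_i\log\bar s=-\tau+O(\tau^2)$, this equals $t_0+2T+\varepsilon+\tau\kappa(z)+O(\tau^2)$.

Up to a negligible term we also have $z'=\lambda_ce^{\eta(r_P-r_F)}=\lambda_c+O(\tau)$. The rates at $t_0'$ are negligible, together with their derivatives. This proves statement 1. ∎

### 9.2 Proof of the return map (Lemma 6)

On an exit curve, Lemma 3(2) gives $\ell_0=Y(p)/\tau+O(1)$ in $C^2$. By (H2) and the choice of $\gamma_0$, the values $\tau\ell_0$ lie in a compact subset of $(0,\min(D,L))$.

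The function $v_0$ is bounded in $C^2$, with a bound independent of $C_0$ once $C_0\tau\le1$. Its first coordinate lies in $Z$. Indeed, (9) and $Y>0$ give $\rho\lambda_c<\sigma_F<\sigma_P<\sigma^\circ$.

The initial family (10) has the same properties. Neither unit is driven in the gap $[-D,0)$, and the first release has $\ell_0=y/\tau$ and $v_0=(z,0,0)$ up to negligible terms.

Since $\ell_0$ is of order $1/\tau$, Lemma 3(1) applies to the first FULL burst and gives $\ell_1-\ell_0=O(1)$. By induction it then gives, in $C^2$,

$$v_j=v^\circ+O(\tau)\quad(1\le j\le N),\qquad \ell_{j+1}-\ell_j=-\gamma+O(\tau)\quad(1\le j<N).\tag{12}$$

In this induction $\ell_j'$ and $\ell_j''$ remain $O(1/\tau)$. They enter the error terms only through negligible coefficients. For small $\tau$, the constants in (12) therefore do not depend on $C_0$. The proviso in Lemma 3 holds, because $\ell$ decreases for $j\ge1$ and stays above $\ell_*-\gamma-O(\tau)>0$. Summing $O(1/\tau)$ increments proves statement 1.

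Put $\psi_j=\ell_j-\ell_c(v_j)$. This function is continuous, and $\psi_j'=Y'/\tau+O(1)$ has a fixed sign. By (12), $\psi_{j+1}=\psi_j-\gamma+O(\tau)$ for $j\ge1$. Hence the set

$$\{p:\ \psi_{n-1}(p)>0>\psi_n(p)\}$$

is an interval. It is the cell with $N=n$. The cells cover $W$ except for the finitely many zeros of the $\psi_j$, and their number is bounded by statement 1.

An endpoint of this cell in the interior of $W$ is a zero of $\psi_{n-1}$ or of $\psi_n$. There $\ell_n$ tends to $\ell_*-\gamma+O(\tau)$ or to $\ell_*+O(\tau)$, respectively. By monotonicity, a cell with two interior endpoints has one of each kind. This proves statement 3.

On each cell we can use $\ell_n$ as the new parameter. We have $dp/d\ell_n=O(\tau)$ and $d^2p/d\ell_n^2=O(\tau^2)$. By (12), the image is an exit curve if $C_0$ was chosen large enough.

A new corner occurs only where $\ell_j=r_2(v_j)$. By monotonicity, this happens at most once for each $j$. Since $r_2$ is bounded and $\gamma\ge\gamma_1$, it can happen only for the last $O(1)$ indices $j<n$. This proves statement 2. ∎
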